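\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\card}{card}

\title{A Two-Moment Proof of the PAC-Bayes Bound for Controlling Unknown Linear Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the PAC-Bayes bound of Luo, Pu, Manton and Zhu for a finite set of controllers acting on a random linear system with unbounded quadratic cost. With its original constant the bound is false, as we show by a scalar example, so the statement we prove is its authors' revised one. We obtain that statement in full, with its two coefficients $256$ lowered to $18$ and $16$ and with no upper limit on the parameter $\lambda$. The proof uses only the conditional mean and variance of the cost, together with a one-sided form of Hoeffding's lemma in which an inequality between the first two moments replaces boundedness.
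\end{abstract}

\section{Introduction}

A controller learned from finitely many trajectories needs a guarantee on systems that it has not yet met. PAC-Bayes theory supplies such guarantees for randomized learning rules \citep{alquier}. It has been applied to robotic policies \citep{majumdar} and, after a transformation that makes the cost bounded, to nonlinear optimal control \citep{boroujeni}.

\citet[Theorem~1]{luoA} stated a PAC-Bayes bound for the untransformed quadratic cost of a linear system with random matrices and sub-Gaussian noise. We call this the \emph{original bound}. It cannot be proved as stated, because Example~1 below contradicts it. \citet[Theorem~1]{luoC} later changed the constant, made the assumptions on the noise explicit, and allowed time-varying systems and controllers. We call this the \emph{revised bound}.

The proof of the revised bound estimates the moment generating function (MGF) of a quadratic form, in the manner of the Hanson--Wright inequality \citep{rv}. The diagonal terms are handled by an MGF bound for squared sub-Gaussian variables and H\"older's inequality. The cross terms are handled by decoupling over a random partition, an auxiliary Gaussian vector and a determinant estimate. The two parts are joined by the Cauchy--Schwarz inequality, and Hoeffding's lemma then accounts for the random system. An admissible range of $\lambda$ is tracked throughout.

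Two shorter arguments are known in related settings, but neither yields the revised bound. \citet{herceg} computes the MGF exactly, which requires Gaussian noise and a fixed closed loop. \citet{luoB} treat nonlinear systems using only the nonnegativity and the second moment of the cost, as in \citet{maurer} and \citet[Appendix~E]{rivasplata}. This is the closest argument to ours. However, it loses a factor of four on the first term of the revised constant, and that term can dominate (Example~3). We show that two moments suffice without this loss.

\subsection{Contributions}
\begin{itemize}
\item The revised bound is derived from one scalar lemma and a variance computation. The lemma handles the noise and the random system together, and it replaces all the MGF estimates for quadratic forms listed above. The proof invokes none of the cited results.
\item The same proof gives a smaller constant, allows every $\lambda>0$, and needs only four moments of the noise.
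\item The original bound is disproved. It is then recovered, with its own constant, under an explicit condition on the closed loop.
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. On a finite set, $KL(P\|P_0):=\sum_{K:P(K)>0}P(K)\ln\frac{P(K)}{P_0(K)}$, which may be $+\infty$. An empty product of matrices is the identity. Unless limits are shown, the indices $i,j$ range over $\{0,\dots,T-1\}$.

\section{Problem Formulation}

\subsection{System model and quadratic cost}
We work in the setting of \citet{luoC}. The state $x(t)\in\mathbb R^{d_x}$ starts at $x(0)=0$, the input is $u(t)\in\mathbb R^{d_u}$, and
\begin{equation}\label{eq:system}
x(t+1)=A(t)x(t)+B(t)u(t)+w(t),\qquad u(t)=K(t)x(t),
\end{equation}
for $t=0,\dots,T-1$. The sequences $A=(A(t))_t$ and $B=(B(t))_t$ are random, with any dependence across time. A controller is a sequence of gains $K=(K(t))_t$. The time-invariant model of \citet{luoA} is the case in which $A(t)$, $B(t)$ and $K(t)$ do not depend on $t$.

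Put $Z_t:=Q+K(t)^\top RK(t)$ for $t<T$ and $Z_T:=Q$, where $Q\succeq0$ and $R\succ0$. The cost of a trajectory $X_K=(x(1),\dots,x(T))$ and the expected cost of $K$ are
\[
C_q(K,X_K):=\sum_{t=1}^T x(t)^\top Z_t\,x(t)\ge0,\qquad C(K):=\E\,C_q(K,X_K).
\]
The expectation is over $A$, $B$ and the noise $W=(w(0),\dots,w(T-1))$.

\subsection{Preliminaries on the PAC-Bayes approach}
Let $\mathcal K$ be a finite set of controllers. A \emph{prior} $P_0$ is a distribution on $\mathcal K$ fixed before the data are seen. A \emph{posterior} $P$ is any distribution on $\mathcal K$, and it may depend on the data. The objective is to bound the Gibbs expected cost $\bar C(P):=\sum_K P(K)C(K)$ for all posteriors at once.

\section{A PAC-Bayes Bound for Controlling Unknown Systems}

\begin{definition}[Sub-Gaussian random variable]
A real random variable $V$ is $\sigma^2$-sub-Gaussian if $\E e^{\theta(V-\E V)}\le e^{\sigma^2\theta^2/2}$ for every real $\theta$.
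\end{definition}

\subsection{Data-generating process and required assumptions}

\textbf{Data-generating process.} Each $K\in\mathcal K$ is run on $n$ independent draws of $(A,B,W)$, giving trajectories $X_K^{(1)},\dots,X_K^{(n)}$. The empirical cost and the Gibbs empirical cost are
\[
\hat C(K):=\frac1n\sum_{\ell=1}^n C_q\bigl(K,X_K^{(\ell)}\bigr),\qquad
\tilde C(P):=\sum_K P(K)\hat C(K).
\]

\begin{assumptions}\label{ass}
The following hold for known constants $a_1,a_2,b_1,b_2$ and $\sigma_w>0$.
\begin{itemize}
\item Almost surely, all entries of every $A(t)$ lie in $[a_1,a_2]$ and all entries of every $B(t)$ lie in $[b_1,b_2]$.
\item The vectors $w(t)$ are i.i.d.\ and independent of $(A,B)$. Their coordinates are independent, have mean zero, and are $\sigma_w^2$-sub-Gaussian.
\end{itemize}
\end{assumptions}

These are exactly the assumptions of the revised bound. The original statement does not list independence of the coordinates or zero mean. The first can be dropped at the price of a factor $d_x$, as explained after the proof. The second cannot be dropped (Example~2).

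\subsection{PAC-Bayes bound for a finite controller space}

Let $a:=\max\{|a_1|,|a_2|\}$ and $b:=\max\{|b_1|,|b_2|\}$. The following quantities, all functions of $K$, are those of \citet{luoC}:
\begin{align*}
\rho_Z&:=\max_{t<T}\bigl(\|Q\|_F+\|K(t)\|^2\|R\|_F\bigr),&
\rho_M&:=\max_{t<T}\bigl(d_xa+\sqrt{d_xd_u}\,b\,\|K(t)\|\bigr),\\
\tau_i&:=\tr Z_{i+1}+\sum_{t=i+2}^T\|Z_t\|\,\rho_M^{2(t-i-1)},&
s_{ij}&:=\sum_{t=j+1}^T\rho_M^{2t-i-j-2}\quad(i<j).
\end{align*}

\begin{theorem}[PAC-Bayes bound for finite controller space]\label{thm}
Let the system \eqref{eq:system} satisfy Assumptions~\ref{ass}. Let $P_0$ be a prior on $\mathcal K$, let $\Gamma\subset(0,\infty)$ be any nonempty finite data-independent set, and put
\begin{equation}\label{eq:B}
B_{\rm cost}^2:=\sigma_w^4\max_{K\in\mathcal K}\Bigl[\Bigl(\sum_i\tau_i\Bigr)^2+18\sum_i\tau_i^2+16\rho_Z^2\sum_{i<j}s_{ij}^2\Bigr].
\end{equation}
Then, for every $\delta\in(0,1)$,
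\begin{equation}\label{eq:pac}
\mathbb P\left(\forall P,\ \forall\lambda\in\Gamma:\ 
\bar C(P)\le\tilde C(P)+\frac{\lambda B_{\rm cost}^2}{8n}
+\frac{KL(P\|P_0)+\ln\frac{\card(\Gamma)}{\delta}}{\lambda}\right)\ge1-\delta.
\end{equation}
\end{theorem}

The revised bound is this statement with $256$ in place of both $18$ and $16$, and with $\Gamma$ confined to a bounded data-independent interval. It therefore follows from Theorem~\ref{thm}.

The proof rests on the next lemma. A variable with values in $[0,m]$ satisfies $Y^2\le mY$. For the lower tail, it is enough that this hold on average, up to an error $v$.

\begin{lemma}[Hoeffding's lemma under a moment condition]\label{lem}
Let $Y\ge0$ be square integrable, and suppose that $\E Y^2\le m\,\E Y+v$ for some $m,v\ge0$. Then
\[
\E e^{\theta(\E Y-Y)}\le e^{\theta^2(m^2+4v)/8}\qquad\text{for all }\theta\ge0.
\]
\end{lemma}

\begin{proof}
Since $v\ge0$, the quadratic $g(y):=y^2-my-v$ factors as $(y-r)(y+r')$ with $r,r'\ge0$. So $g\le0$ on $[0,r]$ and $g\ge0$ on $[r,\infty)$. In both cases $g(y)e^{-\theta y}\le g(y)e^{-\theta r}$, and hence
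\[
\E\bigl[g(Y)e^{-\theta Y}\bigr]\le e^{-\theta r}\,\E g(Y)\le0.
\]
In other words, the hypothesis persists under the tilted expectation $\E_\theta[\,\cdot\,]:=\E[\,\cdot\;e^{-\theta Y}]/\E e^{-\theta Y}$: we have $\E_\theta Y^2\le m\,\E_\theta Y+v$.

By dominated convergence, $\psi(\theta):=\ln\E e^{\theta(\E Y-Y)}$ is twice continuously differentiable on $[0,\infty)$, with $\psi(0)=\psi'(0)=0$ and
\[
\psi''(\theta)=\E_\theta Y^2-(\E_\theta Y)^2\le v+m\,\E_\theta Y-(\E_\theta Y)^2\le v+\frac{m^2}4.
\]
Integrating twice gives the claim.
\end{proof}

The case $v=0$ contains the lemma of \citet{hoeffding}, and the case $m=0$ is the estimate behind the inequality of \citet{maurer}. Bounding a tilted variance is the textbook proof of Hoeffding's lemma \citep[Lemma~2.2]{blm}, and comparison at a single sign change is also classical \citep{karlin}. Lemma~\ref{lem} is closely related to the two-point comparison of \citet{bennett}. What matters here is its form: the hypothesis is linear in the law of $Y$, so it can be checked for each fixed system and then averaged.

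\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Step 1 (change of measure).} This step is standard \citep{begin,alquier}. Suppose that, for all $K\in\mathcal K$ and $\lambda>0$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda(C(K)-\hat C(K))}\le e^{\lambda^2B_{\rm cost}^2/(8n)}.
\end{equation}
Let $f_\lambda:=\sum_KP_0(K)e^{\lambda(C(K)-\hat C(K))}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\ln f_\lambda\le\frac{\lambda^2B_{\rm cost}^2}{8n}+\ln\frac{\card(\Gamma)}\delta\qquad\text{for all }\lambda\in\Gamma.
\]
For every $P$ with $KL(P\|P_0)<\infty$, concavity of the logarithm gives
\[
\lambda\bigl(\bar C(P)-\tilde C(P)\bigr)-KL(P\|P_0)
=\sum_{K:P(K)>0}P(K)\ln\frac{P_0(K)e^{\lambda(C(K)-\hat C(K))}}{P(K)}\le\ln f_\lambda.
\]
These two inequalities yield \eqref{eq:pac}. It remains to prove \eqref{eq:mgf}. Fix $K$ and write $Y:=C_q(K,X_K)$.

\medskip
\emph{Step 2 (moments of the noise).} For all $h\in\mathbb R^{d_x}$,
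\begin{equation}\label{eq:moments}
\E\bigl(h^\top w(t)\bigr)^2\le\sigma_w^2\|h\|^2,\qquad
\E\bigl(h^\top w(t)\bigr)^4\le\tfrac92\,\sigma_w^4\|h\|^4.
\end{equation}
Indeed, for $h\ne0$ the variable $V:=h^\top w(t)/(\sigma_w\|h\|)$ satisfies $\E e^{\theta V}\le e^{\theta^2/2}$, by independence of the coordinates. Expanding at $\theta=0$ gives $\E V^2\le1$. The inequality $y\le e^{y-1}$ at $y=|V|/2$ gives $\E V^4\le16e^{-4}\,\E(e^{2V}+e^{-2V})\le32e^{-2}<\frac92$.

\medskip
\emph{Step 3 (the cost as a quadratic form).} This deterministic step is as in \citet{luoC}. Put $M_t:=A(t)+B(t)K(t)$ and $\Phi_{ti}:=M_{t-1}\cdots M_{i+1}$, so that $x(t)=\sum_{i<t}\Phi_{ti}w(i)$. Then $Y=\sum_i\xi_{ii}+2\sum_{i<j}\xi_{ij}$, where, for $i\le j$,
\[
\xi_{ij}:=w(i)^\top H_{ij}\,w(j),\qquad H_{ij}:=\sum_{t=j+1}^T\Phi_{ti}^\top Z_t\Phi_{tj}.
\]
We have $\|Z_t\|_F\le\rho_Z$ and $\|M_t\|_F\le\|A(t)\|_F+\|B(t)\|_F\|K(t)\|\le\rho_M$. Thus $\Phi_{i+1,i}=I$, and $\|\Phi_{ti}\|\le\|\Phi_{ti}\|_F\le\rho_M^{t-i-1}$ for $t\ge i+2$. Applying $\tr(\Phi^\top Z\Phi)\le\|Z\|\|\Phi\|_F^2$ to the terms of $H_{ii}$ with $t\ge i+2$, and $\|\Phi^\top Z\Phi'\|_F\le\|\Phi\|\|Z\|_F\|\Phi'\|$ to all terms of $H_{ij}$, we get
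\begin{equation}\label{eq:H}
\tr H_{ii}\le\tau_i,\qquad\|H_{ij}\|_F\le\rho_Zs_{ij}\quad(i<j).
\end{equation}

\medskip
\emph{Step 4 (mean and variance).} Condition on $(A,B)$, and let $\E_W$ and $\Var_W$ refer to the noise alone. Since $H_{ii}\succeq0$, we can write $H_{ii}=\sum_kh_kh_k^\top$. Then $\xi_{ii}=\sum_k(h_k^\top w(i))^2$ and $\sum_k\|h_k\|^2=\tr H_{ii}$. By \eqref{eq:moments} and the triangle inequality in $L^2$,
\[
\E_W\xi_{ii}\le\sigma_w^2\tr H_{ii},\qquad\E_W\xi_{ii}^2\le\tfrac92\,\sigma_w^4(\tr H_{ii})^2.
\]
For $i<j$, averaging first over $w(i)$ and then over $w(j)$ gives
\[
\E_W\xi_{ij}=0,\qquad\E_W\xi_{ij}^2\le\sigma_w^2\,\E_W\|H_{ij}w(j)\|^2\le\sigma_w^4\|H_{ij}\|_F^2.
\]
The variables $\xi_{ij}$, $i\le j$, are pairwise uncorrelated. The diagonal ones are independent. If $i<j$, any other $\xi_{kl}$ omits $w(i)$ or $w(j)$, so $\xi_{ij}\xi_{kl}$ is linear in that vector and has mean zero. With \eqref{eq:H}, it follows that
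\[
0\le\E_WY\le m:=\sigma_w^2\sum_i\tau_i,\qquad
\Var_WY\le v:=\sigma_w^4\Bigl(\tfrac92\sum_i\tau_i^2+4\rho_Z^2\sum_{i<j}s_{ij}^2\Bigr).
\]
Hence $\E_WY^2\le m\,\E_WY+v$. The numbers $m$ and $v$ do not depend on $(A,B)$, so averaging gives
\[
\E Y^2\le m\,\E Y+v.
\]
By \eqref{eq:B}, $m^2+4v\le B_{\rm cost}^2$. Apply Lemma~\ref{lem} with $\theta=\lambda/n$ to each of the $n$ independent trajectory costs and multiply. This proves \eqref{eq:mgf}.
\end{proof}

Sub-Gaussianity and independence of the coordinates were used only to obtain \eqref{eq:moments}. They can be replaced by that condition, which allows heavy tails. In particular, suppose the coordinates are zero-mean and $\sigma_w^2$-sub-Gaussian but dependent. Step~2 applies to each coordinate. Minkowski's inequality and the bound $\|h\|_1\le\sqrt{d_x}\|h\|$ then give \eqref{eq:moments} with $d_x\sigma_w^2$ in place of $\sigma_w^2$. So \eqref{eq:pac} holds with $d_xB_{\rm cost}$ in place of $B_{\rm cost}$.

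\subsection{PAC-Bayes bound with the original constant}

Consider the time-invariant model and put $\rho:=a+b\|K\|$. The original bound asserts \eqref{eq:pac} with $B_{\rm cost}^2$ replaced by
\begin{equation}\label{eq:orig}
B_{\rm orig}^2:=\max_{K\in\mathcal K}\ \sigma_w^4d_x\rho_Z^2\Bigl(128\sum_{i=0}^T\rho^{4(T-i)}+64\sum_{0\le i<j\le T}\rho^{4T-2(i+j)}\Bigr),
\end{equation}
provided that every $\lambda\in\Gamma$ is smaller than $\min_K(4\sigma_w^2\rho_Z\rho^{2T})^{-1}$. This is false in general, but our proof recovers it in the following case.

\begin{corollary}[Original constant]
Let the time-invariant system satisfy Assumptions~\ref{ass}. Suppose that, for every $K\in\mathcal K$, we have $\rho\ge5/4$ and $\|A+BK\|\le\rho$ almost surely. (The latter is automatic if $d_x=d_u=1$.) Then \eqref{eq:pac} holds with $B_{\rm orig}$ in place of $B_{\rm cost}$, for every $\Gamma$ allowed in Theorem~\ref{thm}.
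\end{corollary}

\begin{proof}
Summing a geometric series gives, for $i\le j$,
\[
\|H_{ij}\|_F\le\frac{\rho_Z\,\rho^{2T-i-j}}{\rho^2-1}\le\frac{16}9\rho_Z\,\rho^{2T-i-j}.
\]
Also $\tr H_{ii}\le\sqrt{d_x}\,\|H_{ii}\|_F$. With these bounds in place of \eqref{eq:H}, Step~4 yields
\[
m^2+4v\le\frac{256}{81}\,\sigma_w^4d_x\rho_Z^2\Bigl(19\sum_i\rho^{4(T-i)}+18\sum_{i<j}\rho^{4T-2(i+j)}\Bigr).
\]
This is at most $B_{\rm orig}^2$, because $19\cdot256/81<64$. The rest of the proof is unchanged.
\end{proof}

\section{Examples}

All three examples are scalar and time-invariant, with $B=0$, $b_1=b_2=0$, $Q=R=1$ and $\mathcal K=\{0\}$. Thus $P=P_0$, the $KL$ term vanishes, $\rho_Z=1$ and $C_q=\sum_{t=1}^Tx(t)^2$. Let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform signs, independent of $A$. They are $1$-sub-Gaussian, and we take $\sigma_w=1$.

\medskip\noindent
\textbf{Example 1} (The original bound is false).
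Let $w(t)=\varepsilon_t$, and let $A$ be $0$ or $1$ with equal probability. Assumptions~\ref{ass} hold with $a_1=0$ and $a_2=1$, so $\rho=1$. Take $T=100$, $n=1$, $\delta=1/20$ and $\Gamma=\{1/100\}$. This $\lambda$ is below the permitted limit $1/4$. By \eqref{eq:orig},
\[
B_{\rm orig}^2=128\cdot101+64\cdot5050=336128.
\]
The original bound therefore claims that, with probability at least $0.95$,
\[
C(0)-\hat C(0)\le\frac{336128}{800}+100\ln20<720.
\]
If $A=0$, the cost is exactly $100$. If $A=1$, the state is a simple random walk and the cost has mean $\sum_{t=1}^{100}t=5050$. So $C(0)=2575$, and $C(0)-\hat C(0)=2475$ with probability at least $1/2$.

The argument of \citet{luoA} treats the $H_{ij}$ as fixed while averaging over $(A,B)$, and it bounds the sum defining $H_{ij}$ as though it had one term. The revised bound corrects both points.

\medskip\noindent
\textbf{Example 2} (The mean of the noise must be controlled).
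Take $T=n=1$ and $w(0)=\mu+\varepsilon_0$, which is $1$-sub-Gaussian for every $\mu>0$. Then $C(0)-\hat C(0)=2\mu$ with probability $1/2$. For fixed $\Gamma$ and $\delta<1/2$, no constant independent of $\mu$ can make \eqref{eq:pac} true.

\medskip\noindent
\textbf{Example 3} (The second moment alone does not give the revised bound).
The second-moment argument, which is Lemma~\ref{lem} with $m=0$, gives \eqref{eq:pac} with a squared constant no smaller than $4\max_K\E C_q^2$. Take $A=0$, $a_1=a_2=0$ and $w(t)=\varepsilon_t$. Then $C_q=T$, $\tau_i=1$ and $s_{ij}=0$. That argument gives $4T^2$, which exceeds the revised value $T^2+256T$ for all $T\ge86$. Theorem~\ref{thm} gives $T^2+18T$.

\section{Conclusion and Future Work}

The revised PAC-Bayes bound for a finite controller space follows from the inequality $\E Y^2\le m\,\E Y+v$ for the trajectory cost. This inequality survives both averaging over the unknown system and exponential tilting towards small costs, so no exponential estimate for quadratic forms is needed. The Monte Carlo bound for infinite controller spaces in \citet{luoA} is a separate statement and has not been treated here. Since the dynamics enter only through $m$ and $v$, a natural next step is to use closed-loop stability to improve the worst-case estimates \eqref{eq:H}.

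\end{document}
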